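# The Exact Price of Personalization in Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated residual learning, each client predicts with the sum of a shared model and a local model, and the server learns about the local model only through residuals. The original guarantees assume i.i.d. data and parametric models, and leave each client with regret of order $\sqrt T$ however many clients take part. We determine the optimal squared-loss regret for arbitrary local classes and adversarial data, when the server runs a black-box online learner. As the number of clients grows, the optimal regret per client converges to a martingale quantity $W_T(\mathcal G)$ of the local class. The upper and lower bounds agree exactly, and one residual per example suffices. This price is logarithmic for linear classes. For every convex class with known local features, it is within a factor of four of the regret of learning that class alone. With adversarial local features it can be polynomially larger, and we find the tight exponent for entropy $\epsilon^{-p}$, $1\le p<2$. At $p=1$, regret $T^{1/3}$ becomes $T^{3/7}$.

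## 1 Introduction

Federated residual learning (Agarwal, Langford and Wei, 2020) personalizes a shared model without enlarging it. A server trains a global model, each of $P$ clients trains a local model, and their predictions are added. Content recommendation illustrates what such a system faces:

1. Users are many, but each supplies only $T$ examples, so the cost of learning the local models dominates.
2. Users choose their own local classes and keep their local features.
3. The server runs a general-purpose learner that accepts weighted examples.
4. Behavior drifts, so the data need not be i.i.d.

Agarwal et al. analyze two algorithms for i.i.d. data and parametric models. One uses empirical risk minimization (ERM) and uploads the local models and data. The other uses stochastic gradient descent (SGD) and uploads residuals instead. Both spread the cost of the global model over the clients, but their average regret bounds remain of order $T^{-1/2}$ as $P\to\infty$. In comparison, a $d$-dimensional linear model can be learned alone at rate $d\log T/T$.

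We ask what a client must pay once there are enough clients to make the global model cheap. For every local class $\mathcal G$, the answer is a total regret of exactly $W_T(\mathcal G)$, defined in Section 3.2.

Our algorithm attains this value against an adversary and tolerates delay (Theorem 1). The client refits its local model by regularized ERM and reports one sampled *change* in its residuals. No protocol that treats the server's learner as a black box does better, even if the clients pool their data (Theorem 2). Theorems 3 and 4 evaluate the price:

| Local class | Regret when learned alone | $W_T$ |
|---|---|---|
| Linear, dimension $d$ | $O(d\log T)$ | $O(d\log T)$ |
| Any convex class, known local features | $R_T$ | between $R_T$ and $4R_T$ |
| Worst convex class of entropy $\epsilon^{-1}$ | $\widetilde O(T^{1/3})$ | $\widetilde\Theta(T^{3/7})$ |
| A non-convex class of $2T$ functions | $O(\log T)$ | $\Omega(\sqrt T)$ |

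As an application, we obtain the $T^{-1/2}$ rate, up to logarithms, for federated contextual bandits with linear local models and many clients.

### 1.1 Related work

Mirror-descent methods for online multitask and meta-learning handle adversarial data, with per-task bounds of order $\sqrt T$ (Khodak et al., 2019; Achddou et al., 2024). Cutkosky (2019) adds black-box learners under linear losses. Collina et al. (2025) obtain sublinear squared-loss regret against a sum of classes through multi-round conversations. These results do not give fast local rates.

Alquier et al. (2017) allow general within-task learners, but need the task's loss under every candidate shared model. Denevi et al. (2018) use the linearity of ridge regression to learn a shared mean by convex optimization. That linearity fails for general local classes.

We build regularizers from martingales, following Pisier (1975), Srebro et al. (2011) and Foster et al. (2018). The quantity $W_T$ modifies the offset complexity of Rakhlin and Sridharan (2014) by allowing free disclosures of information, in the manner of Aumann and Maschler (1995). Our prediction rule also follows Rakhlin and Sridharan. Revising past dual variables goes back to Shalev-Shwartz and Singer (2007). To our knowledge, the reduction, its exact optimality and the exponent in Theorem 4 are new.

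## 2 Problem Setting

The global class $\mathcal F$ consists of functions with values in $[-M,M]$, where $M\ge1$. Client $i$ has an arbitrary local class $\mathcal G_i$ of functions with values in $[-\frac12,\frac12]$.

Examples arrive one at a time. An adaptive adversary picks a client and features $(x^g,x^l)$, the client predicts $\hat y$, and the adversary reveals a label $y\in[-1,1]$. Each client receives $T$ examples. The average regret is

$$
\mathrm{Reg}=\sup_{f\in\mathcal F,\;g_i\in\mathcal G_i}\frac1{PT}\,\mathbb E\sum_{i=1}^P\sum_{t=1}^T\Big[(\hat y_{i,t}-y_{i,t})^2-\big(f(x^g_{i,t})+g_i(x^l_{i,t})-y_{i,t}\big)^2\Big].
$$

The server receives *messages* $(x_k,a_k)$, each a global feature vector with a real weight. Before message $k$ it holds a model $\hat f_k$ with values in $[-M,M]$. We call it a *$(C,\eta)$-learner* if, for all message sequences and all $f\in\mathcal F$,

$$
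\sum_k a_k\big(f(x_k)-\hat f_k(x_k)\big)\le \frac C\eta+\eta\sum_k a_k^2. \tag{1}
$$

**Example 1 (Global learners).** For linear models of norm at most $M$ on the unit ball, online gradient descent has $C=M^2/4$. For a finite class, exponential weights has $C=\frac12M^2\ln|\mathcal F|$. Both can be tuned to any $\eta>0$.

We measure delay in arrivals: the message from arrival $k$ is reflected in the models available from arrival $k+\tau+1$ on. If all clients act simultaneously, then $\tau\ge P-1$, and an adversary can remove the benefit of collaboration by giving them identical data (see Patel et al., 2023). Our results concern $\tau\ll P$, so they do not subsume the synchronous i.i.d. bounds of Agarwal et al.

**More notation and assumptions.** For a single client we drop $i$ and write $x_t$ for $x^l_t$. We identify a function with its vector of values on the client's examples. We write $\|v\|_t^2=\sum_{s\le t}v_s^2$ and pad short vectors with zeros. The convex hull of $\mathcal G$ is $\overline{\mathcal G}$.

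By default the local features are adversarial. In the *fixed design* case the client knows $x_1,\dots,x_T$ in advance, and every definition below is restricted to that sequence. Labels, global features and the order of clients are always adversarial.

Let $R_T(\mathcal G)$ be the minimax total regret of one client when $\mathcal F=\{0\}$. The notation $\widetilde O$ hides logarithmic factors and constants depending on the class.

## 3 Algorithms

### 3.1 Challenges with some baselines

The first baseline linearizes the loss for both parties, as SGD does. Its guarantee is governed by the local regret under linear losses, which is of order $\sqrt T$ even in one dimension.

The second lets each party run ERM against the other's past predictions. Agarwal et al. leave this rule unanalyzed, and show by simulation that stale residuals can lock the two models in place.

The third refits the local model against the current global model, and sends the gradient of the resulting prediction loss. That loss can be non-convex in the global model, so (1) does not control it.

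Our starting point is that the client's *cumulative* fitted loss is convex in the global predictions, provided the fit uses a convex regularizer. Its gradient is $-2$ times the residual vector. We send increments of that vector, so that in expectation the messages always add up to twice the current residuals.

### 3.2 The price of a local class

**Definition 1.** A *scenario* is a finitely supported joint law of a function $g\in\mathcal G$, signals $u_1,\dots,u_T$, and labels $y_1,\dots,y_T\in\{\pm1\}$. The signal $u_t$ determines the feature $x_t$.

Let $\mathbb E_t^-$ condition on $u_1,y_1,\dots,y_{t-1},u_t$, and let $\mathbb E_t$ also condition on $y_t$. Put $\Delta_t=\mathbb E_tg-\mathbb E_t^-g$. The *value* of the scenario is

$$
\mathbb E\sum_{t=1}^T\Big[2y_t\Delta_t(x_t)-\|\Delta_t\|_t^2\Big].
$$

The *price* $W_T(\mathcal G)$ is the supremum of the values of all scenarios.

Each summand is at most $1$, so $0\le W_T\le T$. When a label moves the posterior mean of $g$, the movement on the points seen so far is charged. Movement caused by a signal is free. In the lower bound, the global function absorbs it.

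**Definition 2.** Let $\psi_0,\dots,\psi_T$ be bounded convex functions on $\overline{\mathcal G}$, where $\psi_t$ may depend on $x_1,\dots,x_t$. They form an *admissible regularizer* if, for all features, all $g^{+},g^{-}\in\overline{\mathcal G}$ and every random sign $Y$,

$$
\mathbb E\,\psi_t(g^Y)\ge\psi_{t-1}(\bar g)+\mathbb E\big[2Y\Delta(x_t)-\|\Delta\|_t^2\big], \tag{2}
$$

where $\bar g=\mathbb Eg^Y$ and $\Delta=g^Y-\bar g$. The *cost* of the regularizer is $\sup\psi_T-\inf\psi_0$, with the supremum over functions and features.

**Lemma 1.** *The least cost of an admissible regularizer is $W_T(\mathcal G)$, and it is attained.*

### 3.3 Our algorithm and results

**Algorithm 1 (Client).** The inputs are an admissible regularizer and $\theta\in[0,1)$. Set $r_0=0$. On the client's $t$-th example:

1. Fetch a global model. Let $m_t\in\mathbb R^t$ be its values on $x^g_1,\dots,x^g_t$.
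2. For each $y\in\{\pm1\}$, put $z^y=(y_1,\dots,y_{t-1},y)-m_t$ and compute
$$\Phi^y=\min_{g\in\overline{\mathcal G}}\ \|z^y-g\|_t^2+\frac{\psi_t(g)}{1-\theta}.$$
Let $g^y$ be a minimizer, let $r^y=z^y-g^y$, and let $V^y=\Phi^y-\theta\|r^y-r_{t-1}\|_{t-1}^2$.
3. Predict $\hat y_t=(V^{-}-V^{+})/4$, clipped to $[-1,1]$.
4. Observe the label and replace it by a random sign $y_t$ with the same mean. Set $r_t=r^{y_t}$ and $\delta_t=r_t-r_{t-1}$.
5. Draw $s\le t$ with probability $|\delta_{t,s}|/\|\delta_t\|_1$. Send $x^g_s$ with weight $a=2\|\delta_t\|_1\operatorname{sign}(\delta_{t,s})$. If $\delta_t=0$, send weight zero.

**Algorithm 2 (Server).** Run $\tau+1$ copies of a $(C,\eta)$-learner in rotation, as in Weinberger and Ordentlich (2002). Arrival $k$ fetches from, and sends to, copy $k \bmod (\tau+1)$.

**Theorem 1.** *Suppose the clients' regularizers have average cost $\overline W$. By Lemma 1, one may take $\overline W=\frac1P\sum_iW_T(\mathcal G_i)$. Let $C_\tau=(\tau+1)C$, $\eta\le\frac1{16T}$ and $\theta=8\eta T$. Then*

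$$
\mathrm{Reg}\le\frac{\overline W}T+\frac{C_\tau}{\eta PT}+\eta\,(16\overline W+50M^2).
$$

*The best choice of $\eta$ gives*

$$
\mathrm{Reg}\le\frac{\overline W}T+O\left(\sqrt{\frac{C_\tau(\overline W+M^2)}{PT}}+\frac{C_\tau}P\right).
$$

The local term has coefficient one. The global class and the delay appear only in terms that vanish as $P$ grows. With $\eta=\frac1{16T}$, the bound is at most

$$
\frac{2\overline W+4M^2}T+\frac{16C_\tau}P, \tag{3}
$$

so $P\ge C_\tau T$ clients suffice to reach the local rate. Each upload is one global feature vector and one scalar. Labels, local features and local models are never uploaded.

The form of (1) matters only for the speed of convergence in $P$. All weights satisfy $|a|\le10MT$. With $\theta=0$, inequality (7) in the proof shows that any server with sublinear regret for bounded weights gives $\mathrm{Reg}\le\overline W/T+o(1)$ as $P\to\infty$.

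## 4 A Matching Lower Bound

A *black-box protocol with budget $Q$* knows the local classes and all numerical parameters, but it reaches $\mathcal F$ only through the server's learner. It chooses $\eta$, may run any number of copies of the learner, and may fetch their models at any time. Each message uses the global features of an example already observed, and at most $Q$ messages concern any one client.

There is no delay. The clients may pool all their data and use unlimited computation. Our algorithm is such a protocol with $Q=T$.

**Theorem 2.** *Fix $\mathcal G,T,P,Q$, and let every client use $\mathcal G$. Put $M=T+2$. There is $C=O(T^3Q\log(2PQT))$ with the following property. For every black-box protocol with budget $Q$, there are a class $\mathcal F$ of at most $T+1$ functions, a $(C,\eta)$-learner for it, and a fixed data sequence on which*

$$
\mathrm{Reg}\ge\frac{W_T(\mathcal G)}T-\frac2{PT}.
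$$

Here $C$ is logarithmic in $P$, so the extra terms of Theorem 1 vanish for the same parameters. Hence, **for every $\mathcal G$, every $T$ and every fixed $Q\ge T$, the optimal worst-case average regret converges to $W_T(\mathcal G)/T$ as $P\to\infty$.** The lower bound does not apply to algorithms that know $\mathcal F$ and search it directly.

## 5 Evaluating the Price

**Theorem 3.**

*(a) For linear functions of norm at most $\frac12$ on the unit ball of $\mathbb R^d$, we have $W_T\le\frac14+d\ln(1+T/d)$. The ridge regularizer achieves this bound.*

*(b) Every class satisfies $W_T(\mathcal G)\ge R_T(\overline{\mathcal G})$.*

*(c) Under a fixed design, every class satisfies $W_T(\mathcal G)\le4R_T(\overline{\mathcal G})$.*

By (a), linear clients solve two norm-constrained ridge regressions per example. With a unit-norm linear global model of any dimension, (3) becomes $O(d\log T/T+(\tau+1)/P)$.

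**Example 2 (Personal trends).** Let $x_t=t$ and let $\mathcal G$ be the monotone functions. Then $R_T=\widetilde O(T^{1/3})$ (Kotłowski et al., 2016). By (c), the local term of the average regret is $\widetilde O(T^{-2/3})$.

**Example 3 (Non-convex classes).** Let $\mathcal G$ consist of the rows of a $T\times T$ Hadamard matrix, multiplied by $\pm\frac12$. Exponential weights gives $R_T(\mathcal G)=O(\log T)$. However, $\overline{\mathcal G}$ contains $y/(2\sqrt T)$ for every sign vector $y$. Uniformly random labels and (b) give $W_T\ge\sqrt T-\frac14$.

With adversarial local features, convexity no longer guarantees $W_T=O(R_T)$. Say that $\mathcal G$ has *entropy exponent $p$* if the logarithm of its sup-norm covering number at scale $\epsilon$ is $\widetilde O(\epsilon^{-p})$. For $p<2$ this implies $R_T=\widetilde O(T^{p/(p+2)})$ (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015).

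**Theorem 4.** *Let $1\le p<2$ and*

$$
b=\frac{p(4-p)}{4+p(4-p)}.
$$

*Every convex class with entropy exponent $p$ has $W_T=\widetilde O(T^b)$. Some convex class with entropy exponent $p$ has $W_T=\Omega(T^b)$.*

We have $\frac p{p+2}<b<\frac12$. So all these classes beat the $\sqrt T$ guarantee of linearization, but some must pay polynomially more than they would alone.

## 6 Application: Contextual Bandits

Suppose that at each arrival the client sees features for $K$ actions and observes the reward of the action it plays. Rewards lie in $[0,1]$. Action $j$ has conditional mean reward $h_j=f^*(x^g(j))+g_i^*(x^l(j))$, for fixed $f^*\in\mathcal F$ and $g_i^*\in\mathcal G_i$. Let $\mathrm{Reg}_{\mathrm{CB}}$ be the expected gap to the best action, averaged over arrivals.

We use the SquareCB rule of Foster and Rakhlin (2020). The client runs steps 1–3 for each action and clips the predictions $\hat y_j$ to $[0,1]$. Let $j^\circ$ have the largest prediction. Each $j\ne j^\circ$ is played with probability $1/(K+\gamma(\hat y_{j^\circ}-\hat y_j))$, and $j^\circ$ receives the remaining probability. Steps 4–5 use the played action.

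**Theorem 5.** *Let $U$ be the bound of Theorem 1 and let $\gamma=\sqrt{8K/U}$. Then $\mathrm{Reg}_{\mathrm{CB}}\le\sqrt{2KU}$.*

For linear local models and $M=O(1)$, this is

$$
O\Big(\sqrt{Kd\log T/T}+\sqrt{KC_\tau/P}\Big),
$$

with adversarial contexts. Agarwal et al. obtain $T^{-1/5}$ in their i.i.d. model and ask for a better dependence on $T$.

## 7 Conclusion

With many clients and a black-box server, the optimal regret per client is $W_T(\mathcal G)$, and one residual correction per example attains it. Several questions remain open. The optimal regularizer need not be efficiently computable, although the ridge regularizer is. We have not shown that the finite-$P$ terms are optimal, and we have not determined the worst-case exponent for $p<1$.

# Appendix

The appendix contains:

- A. Proofs of Lemma 1 and Theorem 1
- B. Proof of Theorem 2
- C. Proof of Theorem 3
- D. Proof of Theorem 4
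- E. Proof of Theorem 5

In a scenario, we write $\mu_t=\mathbb E_t^-y_t$ and $\xi_t=y_t-\mu_t$. Note that $\mathbb E_t^-[y_t\Delta_t]=\mathbb E_t^-[\xi_t\Delta_t]=\mathbb E_t^-[\xi_tg]$.

## A Proofs for Theorem 1 (upper bound)

**Proof of Lemma 1.** Fix a scenario and an admissible regularizer. Apply (2) under $\mathbb E_t^-$, with $Y=y_t$ and $g^Y=\mathbb E_tg$. Jensen's inequality gives $\mathbb E\psi_{t-1}(\mathbb E_t^-g)\ge\mathbb E\psi_{t-1}(\mathbb E_{t-1}g)$. Summing over $t$ shows that the value is at most the cost.

Conversely, fix $x_1,\dots,x_t$ and $h\in\overline{\mathcal G}$. Consider scenarios for rounds $t+1,\dots,T$ with $\mathbb Eg=h$, whose norms include the fixed past features. Let $-\psi_t(h)$ be the supremum of their values. Then $-T\le\psi_t\le0$, $\psi_T=0$ and $\inf\psi_0=-W_T$.

Two such scenarios can be mixed by tossing a coin and including its outcome in the first signal. Both their means and their values average, so $\psi_t$ is convex.

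For (2), consider the scenario that presents $x_t$, draws the label $Y$, and continues with a nearly optimal scenario of mean $g^Y$. It has mean $\bar g$ and $\Delta_t=\Delta$. Hence

$$
-\psi_{t-1}(\bar g)\ge\mathbb E\big[2Y\Delta(x_t)-\|\Delta\|_t^2\big]-\mathbb E\psi_t(g^Y).\qquad\square
$$

Now fix a client and write $\tilde\psi_t=\psi_t/(1-\theta)$. Let $\Phi_t$ and $z_t$ be the quantities of step 2 for the realized sign $y_t$, and put $\Phi_0=\inf\tilde\psi_0$. We need two consequences of convexity.

First, $\mathbb E\psi_t(\bar g+(1-\theta)\Delta)\le\mathbb E\psi_t(g^Y)$. Applying (2) to $\bar g+(1-\theta)\Delta$ and dividing by $1-\theta$ therefore gives

$$
\mathbb E\tilde\psi_t(g^Y)\ge\tilde\psi_{t-1}(\bar g)+\mathbb E\big[2Y\Delta(x_t)-(1-\theta)\|\Delta\|_t^2\big]. \tag{4}
$$

Second, the objective in step 2 is strongly convex in the fitted values, so

$$
\|z_t-g\|_t^2+\tilde\psi_t(g)\ge\Phi_t+\|z_t-g-r_t\|_t^2.
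$$

Expanding the squares gives, for every $z\in\mathbb R^t$ and $g\in\overline{\mathcal G}$,

$$
\|z-g\|_t^2+\tilde\psi_t(g)\ge\Phi_t+2\langle r_t,z-z_t\rangle+\|z-g-r_t\|_t^2. \tag{5}
$$

If the minimum in step 2 is not attained, strong convexity still makes the fitted values converge along any minimizing sequence. We define $r^y$ by this limit. Inequality (5) and the next proof then hold by passing to the limit.

**Lemma 2.** *For every $t$,*

$$
(\hat y_t-y_t)^2+\theta\|\delta_t\|_{t-1}^2\le\Phi_t-\Phi_{t-1}+2\langle r_{t-1},m_t-m_{t-1}\rangle. \tag{6}
$$

*Proof.* Let $Y$ be a sign with mean $\mu\in[-1,1]$. Define $\bar g$ and $\Delta$ from the two minimizers. Let $z$ be the first $t-1$ coordinates of $z^Y$, which do not depend on $Y$. These coordinates contribute

$$
\mathbb E\|z-g^Y\|_{t-1}^2=\|z-\bar g\|_{t-1}^2+\mathbb E\|\Delta\|_{t-1}^2
$$

to $\mathbb E\Phi^Y$. The last coordinate contributes at least

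$$
\operatorname{Var}\big(Y-\Delta(x_t)\big)=1-\mu^2-2\mathbb E[Y\Delta(x_t)]+\mathbb E\Delta(x_t)^2.
$$

Adding (4) gives

$$
\mathbb E\Phi^Y\ge1-\mu^2+\|z-\bar g\|_{t-1}^2+\tilde\psi_{t-1}(\bar g)+\theta\,\mathbb E\|\Delta\|_{t-1}^2.
$$

Apply (5) at time $t-1$. On the first $t-1$ coordinates we have $z-z_{t-1}=m_{t-1}-m_t$ and $r^Y=z-\bar g-\Delta$. In particular,

$$
\|z-\bar g-r_{t-1}\|_{t-1}^2+\theta\,\mathbb E\|\Delta\|_{t-1}^2\ge\theta\,\mathbb E\|r^Y-r_{t-1}\|_{t-1}^2.
$$

It follows that the numbers

$$
A^y=V^y-\Phi_{t-1}+2\langle r_{t-1},m_t-m_{t-1}\rangle
$$

satisfy $\mathbb EA^Y\ge1-\mu^2$ for every $\mu$.

If step 3 does not clip, then $(\hat y_t-y)^2-A^y$ is the same for both signs $y$. Its mean under $\mu=\hat y_t$ is nonpositive, so both values are nonpositive. If step 3 clips to $1$, then $\mu=1$ gives $A^+\ge0$, and hence $A^-\ge4$. Clipping to $-1$ is symmetric. In every case $(\hat y_t-y)^2\le A^y$ for both signs, which is (6). $\square$

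**Proof of Theorem 1.** The difference of two squared losses is affine in the label. Rounding the labels therefore leaves the expected regret unchanged.

Fix $f$ and the client's comparator $g\in\overline{\mathcal G}$. Applying (5) with $z=y-f$ gives

$$
\Phi_T\le\|y-f-g\|_T^2+\tilde\psi_T(g)+2\langle r_T,f-m_T\rangle.
$$

Summation by parts gives

$$
\langle r_T,f-m_T\rangle+\sum_t\langle r_{t-1},m_t-m_{t-1}\rangle=\sum_t\langle\delta_t,f-m_t\rangle.
$$

Let $W$ be the cost of the client's regularizer. Summing (6), we obtain

$$
\sum_t(\hat y_t-y_t)^2-\|y-f-g\|_T^2\le\frac W{1-\theta}+2\sum_t\langle\delta_t,f-m_t\rangle-\theta\sum_t\|\delta_t\|_{t-1}^2. \tag{7}
$$

The copy that receives a message still holds the model that was fetched for it. So the message's term on the left of (1) has conditional mean $2\langle\delta_t,f-m_t\rangle$. Also $|\delta_{t,t}|\le M+\frac32\le\frac52M$, so

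$$
a^2=4\|\delta_t\|_1^2\le50M^2+8T\|\delta_t\|_{t-1}^2.
$$

Sum (7) over the clients and (1) over the copies. Since $\theta=8\eta T$, the terms $\|\delta_t\|_{t-1}^2$ cancel, leaving

$$
PT\cdot\mathrm{Reg}\le\frac{P\overline W}{1-\theta}+\frac{C_\tau}\eta+50\eta M^2PT.
$$

Finally, $\theta\le\frac12$ implies $1/(1-\theta)\le1+16\eta T$. For the second bound, take $\eta$ to be the smaller of $\frac1{16T}$ and $\sqrt{C_\tau/(PT(16\overline W+50M^2))}$. $\square$

## B Proof for Theorem 2 (lower bound)

**The data.** Take a scenario of value $v\ge W_T-1/P$, and give each client an independent copy. In *round* $t$, clients $1,\dots,P$ receive their $t$-th examples in order. The global feature of example $s$ of client $i$ is the pair $(i,s)$.

**The global class.** Put $\mathbb E_{T+1}^-g=g$. For $j=1,\dots,T+1$, use client $i$'s copy to define

$$
f_j(i,s)=\mu_s+\sum_{t=s}^{j-1}\Delta_t(x_s)-(\mathbb E_j^-g)(x_s)\qquad(s\le j),
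$$

and put $f_j(i,s)=0$ for $s>j$. Let $\mathcal F=\{f_1,\dots,f_{T+1}\}$.

Each $f_j$ is bounded by $M$. It is determined by the signals through round $j$ and the labels before round $j$. For $s\le j<j'$,

$$
(f_{j'}-f_j)(i,s)=\sum_{t=j}^{j'-1}(\mathbb E_tg-\mathbb E_{t+1}^-g)(x_s). \tag{8}
$$

Given all signals and labels through round $j$, these differences have mean zero, are bounded by $T$, and are independent across clients.

The comparator is $f_{T+1}$ together with each client's own $g$. Its residual on example $s$ is $\xi_s-\sum_{t\ge s}\Delta_t(x_s)$. By orthogonality of martingale differences, its expected loss per client is

$$
\sum_s\mathbb E\xi_s^2-v. \tag{9}
$$

**The learner.** Put $\kappa=T^2Q\ln(4P^2T^2Q)$. The learner works in stages $j=1,\dots,T+1$. In stage $j$ it runs a fresh instance of exponential weights over $f_1,\dots,f_j$, with rate $\eta/M^2$. This instance has regret at most $M^2\ln(T+1)/\eta+\frac\eta2\sum a_k^2$.

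The stage ends after the first message at which some $j'>j$ satisfies

$$
\sum_{k\text{ in the stage}}\Big[a_k(f_{j'}-f_j)(x_k)-\frac\eta2a_k^2\Big]>\frac\kappa\eta. \tag{10}
$$

One message adds at most $2M^2/\eta$ to this sum. Adding the bounds over the stages proves (1) on every sequence, with

$$
C=(T+1)\big(M^2\ln(T+1)+2M^2+\kappa\big).
$$

**A modified run.** Clip the protocol's predictions to $[-1,1]$, which cannot increase its loss. Consider a modified run in which no copy may leave stage $j$ before round $j+1$.

During round $t$ of this run, every fetched model is a mixture of $f_1,\dots,f_t$, but its stage may depend on later functions through (10). We therefore modify the run once more: during round $t$, a copy tests (10) only for $j'\le t$. Its whole behavior through round $t$ then depends only on $f_1,\dots,f_t$ and the messages.

We make the corresponding change in the actual learner: in stage $j$ it tests (10) only for $j'=j+1$, with the sum over *all* messages since the copy started. To retain (1), we specify the final learner as follows.

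**The final learner.** Put $\eta'=\eta/(T+1)$. After any prefix of messages, let

$$
S_j=\sum_k\Big[a_k(f_{j+1}-f_j)(x_k)\,\mathbf 1\{s_k\le j\}-\frac{\eta'}2a_k^2\Big],\qquad 1\le j\le T,
$$

where $x_k=(i_k,s_k)$. Call $j$ *triggered* once $S_j$ has exceeded $\kappa/\eta'$. The model is

$$
\hat f(i,s)=f_s(i,s)+\sum_{j=s}^Tw_j\,(f_{j+1}-f_j)(i,s). \tag{11}
$$

The weight $w_j$ is zero until $j$ is triggered. From the next message on, it is updated by projected gradient ascent on $[0,1]$, starting from zero, with step $\eta'$ and gradients $c_k=a_k(f_{j+1}-f_j)(x_k)\mathbf 1\{s_k\le j\}$. This learner replaces the staged one, and the rest of the proof concerns only (11).

We have $|f_s(i,s)|\le\frac32$, and each difference in (11) is at most $1$ in absolute value by (8). So $|\hat f|\le M$ and $|c_k|\le|a_k|$.

We take the global class to be $\mathcal F=\{f_{T+1}\}$, which is (11) with all weights equal to one. The regret against it is $\sum_j\sum_kc_k(1-w_j)$. Fix $j$.

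- Through the triggering message, the inner sum is at most $(\kappa+\frac12)/\eta'+\frac{\eta'}2\sum a_k^2$, because one message adds at most $1/(2\eta')$ to $S_j$.
- After it, gradient ascent bounds the inner sum by $1/(2\eta')+\frac{\eta'}2\sum a_k^2$.

Summing over $j$ proves (1) on every sequence, with $C=T(T+1)(\kappa+1)$. Since only consecutive differences are tested, we may now lower the threshold to

$$
\kappa=Q\ln(4P^2T^2Q).
$$

This gives $C=O(T^2Q\log(2PQT))$, within the claimed bound.

**Early triggers are rare.** Consider the *restrained* run, in which every copy keeps $w_j=0$ through round $j$. A fetched model is used on the examples observed so far. To ensure that it reveals nothing elsewhere, append an independent uniform tag from $[0,1]$ to each global feature, and let every model be zero on incorrect tags. Models are accessed by evaluation, so almost surely the protocol sees no value at a future example.

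Through round $t$ of the restrained run, the protocol's view is determined by its coins, the observed data and $f_1,\dots,f_t$. Given this information, the next label of client $i$ still has conditional mean $\mu_t$. The protocol's expected loss per client is therefore at least $\sum_t\mathbb E\xi_t^2$.

The actual and restrained runs agree unless, in the restrained run, some copy triggers some $j$ during rounds $1,\dots,j$. Condition on the protocol's coins, the tags, and all signals and labels through round $j$. This fixes every message sent in those rounds.

Fix a copy and a prefix of these messages, and put $V=\sum a_k^2$. By (8), $\sum_kc_k$ is a sum of independent centered variables, one per client. By Cauchy–Schwarz, the squares of their bounds add up to at most $QV$. If $V>0$, Hoeffding's inequality gives

$$
\Pr\Big(S_j>\frac\kappa{\eta'}\Big)\le\exp\left(-\frac{(\eta'V/2+\kappa/\eta')^2}{2QV}\right)\le e^{-\kappa/Q}.
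$$

If $V=0$, the probability is zero. There are at most $PQ$ prefixes over all copies, and $T$ choices of $j$. So the runs differ with probability at most $1/(4PT)$.

**Conclusion.** The total loss is at most $4PT$, so the expected losses of the two runs differ by at most $1$. By (9), the expected total regret of the actual run is at least $Pv-1\ge PW_T-2$. Some fixed outcome of the scenarios and tags achieves this bound. It determines the data, the class and the learner. $\square$

## C Proof for Theorem 3

**(a)** Put $A_t=I+\sum_{s\le t}x_sx_s^\top$. Following Vovk's (2001) analysis of ridge regression, take

$$
\psi_t(w)=\|w\|^2+\sum_{s\le t}x_s^\top A_s^{-1}x_s.
$$

Condition (2) follows from $2Y\Delta^\top x_t\le x_t^\top A_t^{-1}x_t+\Delta^\top A_t\Delta$. Since $x_t^\top A_t^{-1}x_t=1-\det A_{t-1}/\det A_t$, the cost is at most $\frac14+\sup\ln\det A_T\le\frac14+d\ln(1+T/d)$.

**(b)** Apply (7) with $m_t=0$, $f=0$, $\theta=0$ and the optimal regularizer.

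**(c)** Fix a scenario. Given its entire outcome, draw independent signs $\sigma_t$ with means $\xi_t/2$. Each $\xi_t$ is centered given the earlier signs, so the $\sigma_t$ are unconditionally independent and uniform.

Put $\tilde g_t=\mathbb E[g\mid\sigma_1,\dots,\sigma_t]\in\overline{\mathcal G}$. Then $\tilde g_t-\tilde g_{t-1}=\sigma_tD_t$, where

$$
D_t=\mathbb E[\sigma_tg\mid\sigma_{<t}]=\tfrac12\mathbb E[\xi_t\Delta_t\mid\sigma_{<t}].
$$

The design is fixed, so $\mathbb E[y_t\Delta_t(x_t)]=2\mathbb ED_t(x_t)$. Cauchy–Schwarz and $\mathbb E[\xi_t^2\mid\sigma_{<t}]\le1$ give $4\mathbb E\|D_t\|_t^2\le\mathbb E\|\Delta_t\|_t^2$. The value of the scenario is therefore at most $4Z$, where

$$
Z=\mathbb E\sum_t\big[D_t(x_t)-\|D_t\|_t^2\big].
$$

Now give a single learner the labels $\tilde g_{t-1}(x_t)+\sigma_t/2\in[-1,1]$. Its expected loss is at least $T/4$. The expected loss of $\tilde g_T$ is

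$$
\sum_t\mathbb E\Big(\frac{\sigma_t}2-\sum_{j\ge t}\sigma_jD_j(x_t)\Big)^2=\frac T4-Z.
$$

Hence $R_T(\overline{\mathcal G})\ge Z$. $\square$

## D Proofs for Theorem 4 (tight exponent)

### D.1 Upper bound

We first record a standard volume estimate.

**Lemma 3.** *Let $\mathcal G$ be convex with entropy exponent $p$. On any finite list of points, there is a subspace of dimension at most $N$ within root-mean-square distance $\widetilde O(N^{1/2-1/p})$ of every element of $\mathcal G-\mathcal G$.*

*Proof.* Suppose no such subspace achieves distance $w$. Choose $N$ elements of $\mathcal G-\mathcal G$, each at distance more than $w$ from the span of the earlier ones. Their symmetric convex hull lies in $\mathcal G-\mathcal G$ and has volume at least $(2w)^N/N!$.

A ball of radius $\delta=w/(6\sqrt N)$ meets their span in volume at most $(2\pi e/N)^{N/2}\delta^N$. So a cover needs at least $(12/\sqrt{2\pi e})^N\ge e^N$ balls. The entropy assumption gives $N\le\widetilde O(\delta^{-p})$, which is the claim. $\square$

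Fix a scenario and put $B=T^b$.

**Step 1: filtering.** Let $\Lambda$ be a random positive semidefinite $T\times T$ matrix whose leading $t\times t$ block is known before $y_t$. Let $L$ be the inverse of the lower Cholesky factor of $I+\Lambda$. Then row $t$ of $L$ is known before $y_t$, and $L^\top L=(I+\Lambda)^{-1}$. The rows of $L$ have norm at most one, so

$$
\|I-L\|_F^2\le\sum_t2(1-L_{tt})\le\ln\det(I+\Lambda).
$$

Write $\Delta_t(x_t)=(L\Delta_t)_t+((I-L)\Delta_t)_t$. Twice the absolute value of the second term is at most $\|\Delta_t\|_t^2$ plus the squared norm of row $t$ of $I-L$. Therefore

$$
\text{value}\le\mathbb E\ln\det(I+\Lambda)+2\,\mathbb E\langle\xi,Lg\rangle. \tag{12}
$$

**Step 2: chaining.** For $0\le k\le\lceil\log_2T\rceil$, let $\pi_k(g)$ be a nearest point to $g$ in a minimal $2^{-k}$-net contained in $\mathcal G$. The net for $k=0$ is a single function, which contributes zero to $\mathbb E\langle\xi,Lg\rangle$. The error at the finest scale contributes at most $2$.

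Fix $k\ge1$. Put $\epsilon=2^{-k}$, $H=\epsilon^{-p}$ and $e=\pi_k(g)-\pi_{k-1}(g)$. Then $\|e\|_\infty\le3\epsilon$, and $e$ takes at most $\exp\widetilde O(H)$ values.

For a fixed function $e'$ and $\lambda>0$, Hoeffding's lemma gives $\mathbb E\exp(\lambda\langle\xi,Le'\rangle-\lambda^2\|Le'\|^2/2)\le1$. Sum over the possible values of $e$, apply Jensen's inequality, and optimize $\lambda$. This gives

$$
\mathbb E\langle\xi,Le\rangle\le\widetilde O\Big(\sqrt{H\,\mathbb E\|Le\|^2}\Big). \tag{13}
$$

We will take $\Lambda=\sum_k\Lambda_k$, where each $\Lambda_k$ satisfies

$$
\ln\det(I+\Lambda_k)=\widetilde O(B),\qquad \mathbb E\,e^\top(I+\Lambda_k)^{-1}e=\widetilde O(B^2/H). \tag{14}
$$

The function $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices, and $L^\top L\preceq(I+\Lambda_k)^{-1}$. So (12)–(14) bound the value by $\widetilde O(B)$.

**Step 3: the matrices.** If $\epsilon^2HT\le B^2$, then $\Lambda_k=0$ satisfies (14). Otherwise put

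$$
v^2=\frac{B^2}{HT}<\epsilon^2,\qquad N=\big\lceil v^{-2p/(2-p)}\big\rceil,\qquad J=\big\lceil H\epsilon^2/v^2\big\rceil,\qquad\rho=\frac HB.
$$

Then

$$
JN\le4\,\epsilon^{\,2-p-\frac{2p}{2-p}}\,(T/B^2)^{\frac2{2-p}}\le4\,(T/B^2)^{\frac{p(4-p)}{(2-p)^2}}=4B.
$$

The second inequality holds because the power of $\epsilon$ is negative for $p\ge1$, and $\epsilon^{2-p}>B^2/T$. The equality follows from the definition of $b$.

Split the rounds into at most $J$ consecutive blocks of length at most $\lceil T/J\rceil$. Let $\nu_j$ be the conditional law of $e$ given the history before block $j$. For $s,t$ in that block, put

$$
\Gamma_j(s,t)=\int e'(x_s)e'(x_t)\,d\nu_j(e').
$$

Let $\Lambda_k$ be block diagonal with blocks $\rho\Gamma_j$.

By Lemma 3, the eigenvalues of $\Gamma_j$ after the first $N$ add up to at most the block length times $\widetilde O(v^2)$. Thus $\ln\det(I+\Lambda_k)=\widetilde O(JN+\rho Tv^2)=\widetilde O(B)$.

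For the second part of (14), let $q_j(e')=e'^\top(I+\rho\Gamma_j)^{-1}e'$, evaluated on block $j$. This function is known at the end of the block. It takes values in $[0,\beta]$, where $\beta=9\epsilon^2\lceil T/J\rceil$. The Donsker–Varadhan inequality, together with $\exp(x)\le1+2x$ on $[0,1]$, gives

$$
\int q_j\,d\nu_{j+1}\le\beta\,\mathrm{KL}(\nu_{j+1}\|\nu_j)+2\int q_j\,d\nu_j.
$$

The left side has expectation $\mathbb Eq_j(e)$. The expected divergences add up to at most the entropy of $e$, which is $\widetilde O(H)$. Also,

$$
\int q_j\,d\nu_j=\operatorname{tr}\big(\Gamma_j(I+\rho\Gamma_j)^{-1}\big)\le\rho^{-1}\ln\det(I+\rho\Gamma_j).
$$

Summing over the blocks gives $\widetilde O(\epsilon^2TH/J+B/\rho)=\widetilde O(B^2/H)$. This proves (14). $\square$

### D.2 Lower bound

**The class.** Fix $\epsilon\in\{\frac12,\frac14,\dots\}$. Put $D=\lceil\epsilon^{-p}\rceil$, and let $n$ be the largest power of two not exceeding $\epsilon^{-2p/(2-p)}$.

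Let $\mathcal H$ consist of the rows of an $n\times n$ Hadamard matrix and their negatives. The Hadamard coefficients of a vector $h$ have $\ell_1$ norm at most $\|h\|_2$. So $\operatorname{conv}\mathcal H$ contains the Euclidean unit ball.

Take a tree of depth $D$ in which the children of each internal node are indexed by $\mathcal H$. Each internal node owns $n$ distinct feature points. A leaf defines a function as follows. At a node on its path, the function equals $\epsilon$ times the vector indexing the next child. Elsewhere it is zero. Let $\mathcal G_\epsilon$ be the convex hull of these functions.

Let $\mathcal G$ consist of the functions on the disjoint union of all these domains whose restriction to each lies in $\mathcal G_\epsilon$. This class is convex.

**Its entropy.** At scale $\gamma$, only the $O(\log(1/\gamma))$ factors with $\epsilon>\gamma$ need covering. Fix one and put $u=\epsilon/\gamma$.

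Represent an element of $\mathcal G_\epsilon$ by a distribution on leaves. Call a node *heavy* if the mass through it is at least $1/u$, and *light* otherwise. At a light node the function is bounded by $\gamma$, and we approximate it by zero. The heavy nodes form a rooted subtree with at most $u$ nodes per level.

For a heavy internal node $\omega$, let $\ell_\omega$ be the total mass of its light children. Then $\sum_\omega\ell_\omega\le1$. Record:

- the heavy subtree;
- the masses of its nodes, to precision $u^{-2}$;
- each $\ell_\omega$, rounded down to a multiple of $1/u$.

This takes $\widetilde O(Du)$ bits and introduces error at most $2\gamma$.

The remaining part at $\omega$ lies in $\epsilon\ell_\omega\operatorname{conv}\mathcal H$. A coordinate grid describes it to accuracy $\gamma$ with $\widetilde O(n)$ bits. Maurey's sampling argument does so with $\widetilde O((u\ell_\omega)^2)$ bits: by Hoeffding's inequality, an average of $O((u\ell_\omega)^2\log 2n)$ sampled elements of $\mathcal H$ is accurate enough in every coordinate with positive probability.

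Since $p\ge1$,

$$
\sum_\omega\min\{n,(u\ell_\omega)^2\}\le\sum_\omega n^{1-p/2}(u\ell_\omega)^p\le\epsilon^{-p}u^p=\gamma^{-p}.
$$

Also $Du\le2\gamma^{-p}$. So $\mathcal G$ has entropy exponent $p$.

**The scenario.** Work in one factor $\mathcal G_\epsilon$, keeping the others fixed, and put $k=\lceil2\sqrt n/\epsilon\rceil$. Start at the root.

At the current node, set $h=0\in\mathbb R^n$. Present each of its $n$ points for $k^2$ consecutive rounds, with independent uniform labels. After a label $y_t$, add $y_t/k^2$ to the corresponding coordinate of $h$, unless that coordinate has already reached $\pm2/k$.

At the end, $\|h\|_2\le\epsilon$. Draw a child whose index has mean $h/\epsilon$, reveal it in the next signal, and continue there. The function $g$ is the final leaf.

The vector $h$ is a martingale. So the posterior mean of $g$ at the current node is the current $h$, and the values of $g$ at earlier nodes are known. A round in which the coordinate has stopped contributes zero to the value. Every other round contributes at least

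$$
2k^{-2}-k^2\cdot k^{-4}=k^{-2}.
$$

By Kolmogorov's inequality, a coordinate stops with probability at most $\frac14$. The value is therefore at least $\frac34Dn$ after $T_\epsilon=Dnk^2$ rounds. We have

$$
Dn\asymp\epsilon^{-\frac{p(4-p)}{2-p}},\qquad T_\epsilon\asymp\epsilon^{-\frac{4+p(4-p)}{2-p}}.
$$

For large $T$, choose the largest $T_\epsilon\le T$ and pad with constant labels. This gives $W_T(\mathcal G)=\Omega(T^b)$. $\square$

## E Proof for Theorem 5 (contextual bandits)

Foster and Rakhlin (2020, proof of Theorem 1) show that, for all $\hat y,h\in[0,1]^K$, the distribution $q$ of Section 6 satisfies

$$
\sum_jq_j\Big(\max_{j'}h_{j'}-h_j\Big)\le\frac{2K}\gamma+\frac\gamma4\sum_jq_j(\hat y_j-h_j)^2.
$$

Theorem 1 allows adaptive data, so it applies to the played actions. Since rewards have conditional mean $h_j$, it bounds the average expected squared error of the unclipped predictions by $U$. Clipping to $[0,1]$ only reduces this error. Averaging over arrivals gives

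$$
\mathrm{Reg}_{\mathrm{CB}}\le\frac{2K}\gamma+\frac{\gamma U}4=\sqrt{2KU}.\qquad\square
$$
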